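\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Hthr}{\mathcal{H}^{\mathrm{thr}}_u}
\newcommand{\Hlin}{\mathcal{H}^{\mathrm{lin}}_u}

\title{A Sharp Trade-off Between Labeled and Unlabeled Data\\
for Multi-Threshold Selective Generation at Low Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selective generator abstains on some questions so that its false discovery rate with respect to textual entailment (FDR-E) is at most $\ep$ with probability $1-\delta$. Lee, Kim, Kim and Park learn one by thresholding several confidence scores, and they replace some human entailment labels by pseudo-labels. We determine, to first order and in the worst case, how many labels any such method can save when few questions can be answered.

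Suppose that some rule with $u\ge2$ thresholds answers a fraction $p$ of the questions at FDR-E $\ep_0<\ep$, and that the pseudo-labels have overall error at most $\eta$. Let $p\to0$ with $u,\ep_0,\ep$ fixed, where $p^a\le\eta\le1/2$ and $p^b\le\delta\le1/2$ for fixed $a<1$ and $b$. With $n$ labeled and $N$ unlabeled examples, certification has a sharp boundary at
\[
\frac{\lfloor u/2\rfloor\ln(\eta/p)+\ln(1/\delta)}{n}
+\frac{\lfloor u/2\rfloor\ln(1/\eta)}{n+N}
=p\,\kl(\ep_0\|\ep).
\]
With any fixed fraction less data, every valid algorithm has an instance on which it abstains on all questions with probability $1-\delta-o(1)$ or more, even though every score is perfectly calibrated. With any fixed fraction more, a new algorithm, valid for all distributions, answers an $\Omega(p)$ fraction of the questions with probability $1-o(1)$. We also show that VC dimension and shallow-cell complexity do not determine this trade-off.
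\end{abstract}

\section{Introduction}

Selective generation controls hallucination by letting a language model decline to answer. Lee, Kim, Kim and Park \cite{lee} call an answer correct if it entails a reference answer, and they bound the error rate among returned answers, the FDR-E, with a PAC guarantee. Their method extends selective classification \cite{geifman} in two ways. An entailment model supplies \emph{pseudo-labels} for examples that no human has annotated, and a \emph{neuro-selection function} places thresholds on several scores at once. They observe that unlabeled examples increase the fraction of answered questions, and they leave open how much tighter their FDR-E bound could be.

The two extensions interact. Several thresholds create many candidate regions, and data must be spent on finding a good one. Pseudo-labels can do part of this work. However, their errors may be concentrated in the candidate regions, and the learner is not told where the errors are.

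In this paper, we determine the outcome of this interaction to first order when the answerable fraction $p$ is small. Let $p_v=n/(n+N)$ be the labeled fraction of the sample, and write $\kl$ for the Bernoulli relative entropy. In the regime stated in the abstract, the worst-case number of labels needed for $u\ge2$ thresholds is $(1+o(1))\,n^\star_{\lfloor u/2\rfloor}$, where
\begin{equation}\label{eq:nstar}
n^\star_\kappa:=\frac{\kappa\ln(\eta/p)+p_v\,\kappa\ln(1/\eta)+\ln(1/\delta)}{p\,\kl(\ep_0\|\ep)} .
\end{equation}

In particular, the lower bound (Theorem~\ref{thm:lower}) applies to algorithms that know the question distribution, may return any selection function, and need to be valid only when all scores are perfectly calibrated. In its hard instances, the good region has two parts. Only human labels are informative about the first, and pseudo-labels are exact on the second. The two parts share the mass $p$, which makes their costs add.

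The upper bound (Theorem~\ref{thm:upper}) attains the same constant without knowing where the pseudo-labels fail. It splits each candidate region into a \emph{core}, scored by human labels, and a \emph{shell}, scored by pseudo-labels, and it judges the candidate by its least favorable split. The argument applies to every VC class, with $\kappa$ an exponent that counts its small subsets.

Finally, one might expect two separate requirements, one on $n$ and one on $n+N$, to suffice. They do suffice for intervals of a single score (Proposition~\ref{prop:interval}). They do not for two thresholds, although the two classes have the same VC dimension and the same exponent.

\subsection{Related Work}

\para{Limits of certified selection.}
The methods of \cite{lee,geifman,ltt} give validity guarantees without matching lower bounds on the number of labels. Among recent results, \cite{kotte} gives a population lower bound on abstention, \cite{priye} computes the probability that a frozen candidate is certified, and \cite{liu} gives sample size lower bounds under covariate shift. The closest study of a rich selection class is \cite{cieslak}. It finds, up to logarithmic factors and at fixed coverage, the supervised cost of \emph{refuting} that any rule in a class is feasible. We study the cost of finding and certifying a rule from two kinds of data, and we obtain the leading constant.

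\para{Inference with pseudo-labels.}
Prediction-powered inference \cite{ppi} corrects pseudo-labels with a labeled sample, and \cite{einbinder} applies it to risk control. Its optimality and its limits for estimating a fixed target are studied in \cite{leekim,dorner}. In our problem the target is a small region that has yet to be found. We know of no earlier sharp trade-off between $n$, $N$ and $\eta$ for this problem.

\para{Scan statistics and geometry.}
For $N=0$, our problem is close to detecting an anomalous cluster, where sharp thresholds with logarithmic penalties are familiar \cite{arias,walther}. Our contribution is the dependence on $N$ and $\eta$. We borrow the truncated second moment method from that literature (see, e.g., \cite{butucea}). We also use the Clarkson--Shor bound \cite{clarkson}, an embedding of orthants into halfspaces \cite{pach}, and the shallow packing lemma \cite{dutta,mustafa}. Connections between shallow-cell complexity and learning theory appear in \cite{kupavskii}.

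\section{Background}

We identify a selection function with the set $h\subseteq\Xs$ of questions that it answers. All classes are assumed to satisfy the usual measurability conditions.

\subsection{Selective Generation}

Fix a generator $G$ and an entailment scoring function $f_E$. An example is a triple $(x,z,e)\sim\Ds$. Here $x\in\Xs$ is a question with reference answer $y$, the entailment score is $z=f_E(G(x),y)\in[0,1]$, and $e\in\{0,1\}$ indicates whether $G(x)$ entails $y$. As in the semi-supervised algorithm of \cite{lee}, the learner uses $y$ only through $z$. The \emph{efficiency} and the \emph{FDR-E} of $h$ are
\[
\Ds(h):=\Prob\{x\in h\},\qquad R(h):=\Prob\{e=0\mid x\in h\},
\]
with $R(h):=0$ if $\Ds(h)=0$. A threshold $\tau_E$ defines the pseudo-label $\hat e:=\one(z\ge\tau_E)$. We say that $\Ds$ has \emph{pseudo-label error at most $\eta$} if $\Prob\{\hat e\ne e\}\le\eta$ for some $\tau_E$.

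\subsection{Neuro-selection Functions}

Given scores $f_1,\dots,f_u:\Xs\to[0,1]$, we consider two subclasses of the neuro-selection functions of \cite{lee}:
\begin{align*}
\Hthr&:=\big\{\{x: f_l(x)\ge\tau_l\text{ for all }l\}:\tau\in\mathbb R^u\big\},\\
\Hlin&:=\big\{\{x:\textstyle\sum_l w_lf_l(x)+w_0\ge0\}:w\in\mathbb R^{u+1}\big\}.
\end{align*}
The algorithm of \cite{lee} searches $\Hthr$ with $u=2$. The class $\Hlin$ has one row of learnable weights.

For a class $\Hs$, let $\pi(M,t)$ be the largest number of distinct sets $h\cap Y$ of size at most $t$, over all $Y\subseteq\Xs$ with $|Y|\le M$. We call $\Hs$ \emph{$\kappa$-shallow} if it has finite VC dimension $d$ and there are constants $C_t$ with $\pi(M,t)\le C_tM^\kappa$ for all $M,t\ge1$. By Sauer's lemma, every VC class is $d$-shallow. See Appendix~\ref{app:geometry} for proofs of the next two lemmas, which restate known results.

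\begin{lemma}\label{lem:shallow}
$\Hthr$ and $\Hlin$ are $\lfloor u/2\rfloor$-shallow, with constants depending only on $u$.
\end{lemma}

\subsection{Packings and Deviations}

\begin{lemma}[Shallow packing \cite{dutta,mustafa}]\label{lem:packing}
Let $\Hs$ be $\kappa$-shallow and let $K,\rho>0$. There is a constant $C$ such that the following holds for every finite measure $\nu$ on $\Xs$ and every $q>0$. Any subfamily of $\Hs$ whose members satisfy $\nu(h)\le Kq$, and $\nu(h\triangle h')>\rho q$ for $h\neq h'$, has at most $C(1+\nu(\Xs)/q)^\kappa$ members.
\end{lemma}

A maximal such subfamily is a \emph{$\rho q$-cover}: every eligible set is within $\nu$-distance $\rho q$ of one of its members. We also use the relative deviation inequality \cite{anthony}. For a class of VC dimension at most $d$ and the empirical measure $P_s$ of $s$ i.i.d.\ draws from $P$,
\begin{equation}\label{eq:vc}
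\Prob\big\{\exists h:\ P(h)-P_s(h)>t\sqrt{P(h)}\big\}\le4(2s+1)^d\exp(-st^2/4).
\end{equation}

\subsection{Calibration}

A score $f$ is \emph{perfectly calibrated} if $\Prob\{e=1\mid f(x)\}=f(x)$ almost surely. Lemma~4 of \cite{lee} shows that the FDR-E of $\{f\ge\tau\}$ is then monotone in $\tau$. That FDR-E equals $1-\Exp[f\mid f\ge\tau]$. Hence a single score known to be calibrated needs no labels once the question distribution is known.

\section{Problem: Data Requirements of Selective Generation}\label{sec:problem}

A possibly randomized algorithm receives $n\ge1$ labeled examples $(x,z,e)$ and $N\ge0$ unlabeled examples $(x,z)$, all drawn independently from $\Ds$. It returns a selection function $\hat h$. It is \emph{PAC} on a family of distributions if $\Prob\{R(\hat h)\le\ep\}\ge1-\delta$ for each member of the family.

Always abstaining is PAC, so we ask when an algorithm can also answer. We call $\Ds$ \emph{feasible for $\Hs$} if its pseudo-label error is at most $\eta$ and some $h^\star\in\Hs$ satisfies
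\begin{equation}\label{eq:feasible}
\Ds(h^\star)\ge p,\qquad R(h^\star)\le\ep_0 .
\end{equation}
Throughout, we fix $0\le\ep_0<\ep<1$, $a,\gamma\in(0,1)$ and $b>0$, and consider
\begin{equation}\label{eq:regime}
p\to0,\qquad p^a\le\eta\le\tfrac12,\qquad p^b\le\delta\le\tfrac12 .
\end{equation}
We write $L:=\ln(1/p)$. Constants and $o(1)$ terms may depend on the fixed parameters and on $u$, or on $d,\kappa,(C_t)$. They are uniform in $n,N,\eta,\delta$ and $\Ds$.

\section{The Trade-off Between Labeled and Unlabeled Data}

\subsection{Lower Bound}

Two thresholds can encode a tree of depth two. Place the leaves along an anti-diagonal of the score plane, and place each parent just above and to the right of its block of leaves. The quadrant with its corner at a leaf then contains only that leaf and its parent.

We use about $\eta/p$ parents, on which pseudo-labels are uninformative. Each has about $1/\eta$ children, on which pseudo-labels are exact. For fixed $\delta$, a good parent stays hidden if its mass is below roughly $\ln(\eta/p)/(n\,\kl(\ep_0\|\ep))$. A good child stays hidden among its siblings if its mass is below roughly $\ln(1/\eta)/((n+N)\,\kl(\ep_0\|\ep))$. A region whose mass is the sum of the two can therefore be hidden. We use one tree for each pair of scores, and we add further questions that keep every score calibrated. See Appendix~\ref{app:lower} for a proof.

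\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime}, $u\ge2$ and $n\le(1-\gamma)\,n^\star_{\lfloor u/2\rfloor}$. For all small $p$, there are a finite question set, $u$ scores and a finite family $\mathfrak D$ of distributions with the following properties.
\begin{enumerate}
\item All members of $\mathfrak D$ have the same question distribution and pseudo-label error at most $\eta$. Under each of them, all $u$ scores are perfectly calibrated.
\item For every algorithm that is PAC on $\mathfrak D$, some $\Ds\in\mathfrak D$ is feasible for $\Hthr$ and yet
\[
\Prob\{\Ds(\hat h)>0\}\le\delta+o(1).
\]
\end{enumerate}
The output $\hat h$ need not belong to $\Hthr$. The same statement, without the calibration property, holds for $\Hlin$.
\end{theorem}

\subsection{Core--Shell Decomposition}

Choose $\ep_1\in(\ep_0,\ep)$ and $\sigma>0$ such that $I:=\kl(\ep_1\|\ep)$ satisfies
\begin{equation}\label{eq:sigma}
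\frac{\kl(\ep_0\|\ep)}{1+\gamma}\le I-4\sigma .
\end{equation}
This is possible by continuity. We score a label by the log-likelihood ratio
\[
\lambda(0):=\ln\frac{\ep_1}{\ep}<0,\qquad \lambda(1):=\ln\frac{1-\ep_1}{1-\ep}>0 .
\]
Let $P_E$ denote the average over labeled examples, and $P_A$ the average over labeled and unlabeled examples together. A second selection function $g$ splits a candidate $h$ into the core $h\cap g$ and the shell $h\setminus g$. Define
\begin{equation}\label{eq:T}
T(h,g):=\underbrace{P_E\big[\one_{h\cap g}\,\lambda(e)\big]}_{\text{labels on the core}}
+\underbrace{P_A\big[\one_{h\setminus g}\,\lambda(\hat e)\big]}_{\text{pseudo-labels on the shell}}
+\big(\lambda(1)-\lambda(0)\big)\underbrace{P_E\big[\one_{h\setminus g}\,\one(e=1,\hat e=0)\big]}_{\text{false non-entailments on the shell}} .
\end{equation}
The decomposition in Lemma~1 of \cite{lee} corrects the pseudo-label error rate for both false entailments and false non-entailments. Statistic \eqref{eq:T} has no term for false entailments. We handle them by minimizing over $g$. For each $h$, some $g$ in a small family moves nearly all pseudo-label errors of $h$ into the core. This family depends on the unknown distribution, but the minimum over $\Hs$ includes it.

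\subsection{Semi-Supervised Learning Algorithm}

\para{Algorithm 1.}
\begin{enumerate}
\item Set aside $n_0:=\lceil1/p\rceil$ labeled examples, and choose $\tau_E$ to minimize the fraction of them with $\hat e\ne e$. If this fraction exceeds $2\eta$, return $\emptyset$. Otherwise, form $P_E$ and $P_A$ from the remaining examples.
\item For each scale $q\in\{p,2p,4p,\dots\}\cap(0,1]$, say that $h\in\Hs$ \emph{passes at scale $q$} if
\[
P_E[\one_h]\le4q\qquad\text{and}\qquad\min_{g\in\Hs}T(h,g)\ge(I-\sigma)q .
\]
\item Return a passing $h$ at the largest scale that has one. If there is none, return $\emptyset$.
\end{enumerate}
The test depends on $h$ and $g$ only through the sampled questions that they contain. For $\Hthr$ with fixed $u$, the algorithm therefore runs in time polynomial in $n+N$.

The next two lemmas assume \eqref{eq:regime}, that $\Hs$ is $\kappa$-shallow with $\kappa>0$, that $n\ge(1+\gamma)n^\star_\kappa$, and that $p$ is small enough. See Appendices~\ref{app:sound} and~\ref{app:complete} for proofs.

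\begin{lemma}\label{lem:sound}
For every $\Ds$, the following holds with probability at least $1-\delta$. Either Step 1 returns $\emptyset$, or every $h$ that passes at a scale $q$ has $R(h)<\ep$ and $\Ds(h)\ge\sigma(1-\ep)q$.
\end{lemma}

Its proof shows that the failure probability is in fact $o(\delta)$.

\begin{lemma}\label{lem:complete}
Let $\Ds$ be feasible, and fix $h^\star\in\Hs$ satisfying \eqref{eq:feasible}. With probability $1-o(1)$, Step 1 does not return $\emptyset$ and $h^\star$ passes at the scale $q$ with $q\le\Ds(h^\star)<2q$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:regime}. Let $\Hs$ be $\kappa$-shallow with $\kappa>0$, and let $n\ge(1+\gamma)\,n^\star_\kappa$. For all small $p$, Algorithm 1 is PAC on the family of all distributions. Moreover, for every feasible $\Ds$ and every $h^\star\in\Hs$ satisfying \eqref{eq:feasible},
\[
\Prob\Big\{R(\hat h)\le\ep\ \text{ and }\ \Ds(\hat h)\ge\tfrac12\sigma(1-\ep)\,\Ds(h^\star)\Big\}\ge1-o(1).
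\]
\end{theorem}

See Appendix~\ref{app:upper} for a proof. By Lemma~\ref{lem:shallow}, Theorems~\ref{thm:lower} and~\ref{thm:upper} match for both $\Hthr$ and $\Hlin$ when $u\ge2$. The equation $n=n^\star_{\lfloor u/2\rfloor}$ is the boundary displayed in the abstract.

If the question distribution is known, as Theorem~\ref{thm:lower} allows, Step 3 can instead return a passing rule of nearly maximal efficiency. The same two lemmas then give efficiency at least $(1-o(1))\Ds(h^\star)$ with probability $1-o(1)$.

\section{Consequences}

All statements in this section concern the worst case in regime \eqref{eq:regime}.

\para{What Unlabeled Data Save.}
Let $\delta$ be fixed and $\eta=p^a$. By \eqref{eq:nstar}, the best semi-supervised method needs a fraction
\[
1-a(1-p_v)+o(1)
\]
of the labels needed when $N=0$. For $\eta=\sqrt p$, this fraction is $3/4$ at $N=n$, and it approaches $1/2$ only as $N/n\to\infty$. If $\eta$ is a fixed constant, however small, there is no first-order saving for any $N$.

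\para{What Additional Scores Cost.}
One calibrated score needs no labels when the question distribution is known. Two calibrated scores need order $\ln(1/p)/p$ labels. The two-threshold search in \cite{lee} divides $\delta$ among about $\log_2^2(n+N)$ steps, which suggests a doubly logarithmic price for the search. By Theorem~\ref{thm:lower}, no PAC method that always finds a good pair of thresholds can pay so little. On the other hand, a third score costs nothing more to first order, because $\lfloor3/2\rfloor=\lfloor2/2\rfloor$.

\para{Why the Two Costs Add.}
The sum in our boundary comes from the trees that two thresholds can encode. Intervals of a single score also have VC dimension $2$ and are $1$-shallow, but for them the larger of two separate costs suffices. See Appendix~\ref{app:interval} for a proof.

\begin{proposition}\label{prop:interval}
Assume \eqref{eq:regime}, and let $\Hs$ consist of the sets $\{x:f_1(x)\in J\}$, where $J$ is a possibly empty interval. The conclusions of Theorem~\ref{thm:upper} hold whenever
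\[
\max\left\{\frac{\ln(\eta/p)+\ln(1/\delta)}{n},\ \frac{\ln(1/p)+\ln(1/\delta)}{n+N}\right\}\le\frac{p\,\kl(\ep_0\|\ep)}{1+\gamma}.
\]
\end{proposition}

For example, take $\eta=\sqrt p$ and fixed $\delta$, and measure sample sizes in units of $L/(p\,\kl(\ep_0\|\ep))$. Then $n=0.6$ and $n+N=1.1$ suffice for intervals. They do not suffice for two thresholds, since $0.5/0.6+0.5/1.1>1$.

\section{Conclusion}

We determined the first-order trade-off between entailment labels and pseudo-labeled examples for multi-threshold selective generation at low efficiency. No refinement of the FDR-E bound, the search or the calibration of individual scores can cross this boundary, and a core--shell test attains it.

\para{Limitations.}
The results are asymptotic in $p$, and we do not give practical values of $p$ at which Algorithm 1 becomes valid. The lower bound concentrates the pseudo-label errors on candidate regions, so larger savings may be possible when these errors are spread evenly. We do not treat $\eta\le p^{1-o(1)}$. For neuro-selection functions with several rows of learnable weights, Theorem~\ref{thm:upper} applies, but we do not determine the exact boundary.

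\appendix

\section{Proofs of Lemmas~\ref{lem:shallow} and~\ref{lem:packing}}\label{app:geometry}

\para{Lemma~\ref{lem:shallow}.}
By \cite{clarkson}, halfspaces cut off $O_u(M^{\lfloor u/2\rfloor}t^{\lceil u/2\rceil})$ subsets of size at most $t$ from $M$ points in general position in $\mathbb R^u$. General position can be dropped, since each such subset can be separated strictly and so survives a small perturbation of the points. Halfspaces have VC dimension $u+1$. This proves the claim for $\Hlin$.

For $\Hthr$, we use the embedding of \cite{pach}. On a finite set of questions, let $r_l(x)$ be the rank of $f_l(x)$ among the distinct values of $f_l$. For integers $t_1,\dots,t_u$,
\begin{equation}\label{eq:embed}
r_l(x)\ge t_l\ \text{ for all }l\quad\Longleftrightarrow\quad\sum_{l=1}^u(u+1)^{t_l}(u+1)^{-r_l(x)}\le u .
\end{equation}
Thus every threshold rule is a halfspace in the coordinates $(u+1)^{-r_l(x)}$. \qed

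\para{Lemma~\ref{lem:packing}.}
The result of \cite{mustafa} concerns a set system on $M$ points with VC dimension at most $d$. If all its sets have at most $s$ points and any two differ in more than $r$ points, then it has at most $C'\pi(\lceil C'dM/r\rceil,\lceil C'ds/r\rceil)$ sets, where $C'$ is an absolute constant.

Take any finite subfamily as in the lemma. Approximate the $\nu$-masses of the finitely many atoms that it generates by rationals, and replace each atom by a proportional number of copies of one of its points. Copying points increases neither $d$ nor $\pi$. We may arrange that $M/r\le2\nu(\Xs)/(\rho q)$ and $s/r\le2K/\rho$. The second argument of $\pi$ is then bounded by a constant, and the claim follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $k:=\lfloor u/2\rfloor$ and $m:=n+N$, and put
\[
A_1:=\frac{k\ln(\eta/p)+\ln(1/\delta)}{n},\qquad A_2:=\frac{k\ln(1/\eta)}{m}.
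\]
The assumption on $n$ says that $p\,\kl(\ep_0\|\ep)\le(1-\gamma)(A_1+A_2)$. By continuity, there is a constant $\ep'\in(\ep,1)$ with
\begin{equation}\label{eq:epsprime}
p\,\kl(\ep_0\|\ep')\le(1-\gamma/2)(A_1+A_2).
\end{equation}
Set $\alpha:=1-\ep'$, $M_1:=\lfloor\eta/(pL^3)\rfloor$ and $M_2:=\lfloor1/\eta\rfloor$.

\para{Tree Questions.}
There are $k$ groups. Each has $M_1$ parents, and each parent has $M_2$ children. The probability of a question $x$ is
\[
\mu_x:=\frac pk\cdot\frac{A_1}{A_1+A_2}\ \text{ for a parent},\qquad
\mu_x:=\frac pk\cdot\frac{A_2}{A_1+A_2}\ \text{ for a child}.
\]
Number the children in group $j$ by $t=1,\dots,M_1M_2$, so that parent $i$ has the children with $(i-1)M_2<t\le iM_2$. In coordinates $(2j-1,2j)$, assign the values
\[
(t,\,-t)\ \text{ to child }t,\qquad
\big(iM_2+\tfrac13,\ -(i-1)M_2-\tfrac23\big)\ \text{ to parent }i .
\]
In these two coordinates, give the questions of all other groups distinct values larger than all of the above. If $u$ is odd, use arbitrary distinct values in coordinate $u$. Let $M$ be the number of tree questions, and let $r_l(x)\in\{1,\dots,M\}$ be the rank of $x$ in coordinate $l$, in increasing order.

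The thresholds $(t,-t)$ keep exactly child $t$ and its parent from group $j$, and they remove nothing from other groups. Let $\Omega$ be the collection of sets $\omega$ that consist of one child and its parent from each group. Each $\omega\in\Omega$ has probability $p$. Among tree questions, it is selected exactly by conditions $r_l\ge t_l$ with all $t_l\ge1$.

\para{Balancing Questions.}
For each tree question $x$, add questions $x^0,x^1,\dots,x^u$, each of probability $L^2\mu_x$. Set $r_l(x^l):=r_l(x)$ for $l\ge1$, and set all other ranks of these questions to $0$. The total probability assigned so far is at most $(1+(u+1)L^2)M_1M_2\,p=O(1/L)$. Put the rest on one question $x_\infty$, whose ranks are all $0$. Since $u\ge2$, each added question has some rank equal to $0$. The above conditions therefore still select exactly $\omega$.

\para{Pseudo-labels.}
In all distributions below, $z=1/2$ on parents and their balancing questions, and $z=e$ elsewhere. With $\tau_E=1$, the pseudo-label error is at most $(1+(u+1)L^2)M_1p\le\eta$ for small $p$.

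For a tree question $x$, let $n_x$ be the number of examples that would reveal $e$ if they fell on $x$ or on one of its balancing questions. Thus $n_x=n$ for a parent and $n_x=m$ for a child. By \eqref{eq:epsprime},
\begin{equation}\label{eq:info}
n_x\mu_x\,\kl(\ep_0\|\ep')\le(1-\gamma/2)\times
\begin{cases}
\ln(\eta/p)+\frac1k\ln(1/\delta)&\text{for a parent},\\
\ln(1/\eta)&\text{for a child}.
\end{cases}
\end{equation}
In particular, $n_x\mu_x=O(L)$.

\para{The Null Distribution and the Scores.}
Under $\Ds_0$, the conditional probability of $e=1$ is
\[
\alpha\ \text{ at a tree question }x,\qquad
\alpha\Big(\frac12+\frac{r_l(x)}{4M}\Big)\ \text{ at }x^l\ (l\ge1),\qquad
\frac\alpha2\ \text{ at }x^0,\qquad\frac\alpha4\ \text{ at }x_\infty .
\]
Define the score $f_l:=\Prob_{\Ds_0}\{e=1\mid r_l\}$, which is perfectly calibrated under $\Ds_0$. At a rank $r\ge1$, its value is
\[
\alpha\cdot\frac{1+L^2\big(\frac12+\frac r{4M}\big)}{1+L^2},
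\]
which exceeds $\alpha/2$ and increases strictly with $r$. At rank $0$, its value is $\alpha/4+o(1)$. Hence $f_l$ is a strictly increasing function of $r_l$, and $\Omega\subseteq\Hthr$.

\para{The Planted Distributions.}
Let $\Delta_x:=\mu_x(\ep'-\ep_0)$. For $\omega\in\Omega$, obtain $\Ds_\omega$ from $\Ds_0$ by keeping the question distribution and making the following changes for every $x\in\omega$:
\begin{enumerate}
\item[(i)] increase the probability of $(x,\,e=1)$ by $\Delta_x$;
\item[(ii)] decrease that of $(x^l,\,e=1)$ by $\Delta_x$ for each $l=1,\dots,u$, and increase that of $(x^0,\,e=1)$ by $(u-1)\Delta_x$.
\end{enumerate}
Change (i) gives $R(\omega)=\ep_0$, so $\Ds_\omega$ is feasible. Change (ii) moves conditional probabilities in $[\alpha/2,3\alpha/4]$ by $O(L^{-2})$, so it is well defined for small $p$.

For each score $l$, the changes at $x$ and $x^l$ cancel at rank $r_l(x)$. The changes at $x^0$ and at the other $u-1$ balancing questions cancel at rank $0$. Thus all scores remain perfectly calibrated, and $\mathfrak D:=\{\Ds_0\}\cup\{\Ds_\omega:\omega\in\Omega\}$ has the first property of the theorem.

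Let $Q_0$ be the law of the whole sample under $\Ds_0$. Let $Q_\omega$ be its law when only change (i) is made. The questions affected by (ii) produce $O(L^3)$ revealed labels in expectation, each contributing $O(L^{-4})$ to the relative entropy. By Pinsker's inequality, $Q_\omega$ is within total variation distance $o(1)$ of the law of the sample under $\Ds_\omega$.

\para{Truncated Second Moment.}
For a tree question $x$, let $\ell_x$ be the product, over the revealed labels at $x$, of $\ep_0/\ep'$ for a label $0$ and $(1-\ep_0)/(1-\ep')$ for a label $1$. Then $dQ_\omega/dQ_0=\prod_{x\in\omega}\ell_x$. Under $Q_\omega$ and for $x\in\omega$, the variable $\ln\ell_x$ has mean equal to the left side of \eqref{eq:info} and variance $O(L)$. This includes the case $\ep_0=0$, in which no label $0$ occurs at $x$.

Let $\xi:=\gamma(1-a)/8$, and let $G_\omega$ be the event that
\[
\ell_x\le M_1\delta^{-1/k}p^{2\xi}\ \text{ for each parent in }\omega,\qquad
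\ell_x\le M_2\,p^{-\xi}\ \text{ for each child in }\omega .
\]
Since $\ln(\eta/p)\ge(1-a)L$, inequality \eqref{eq:info} bounds the mean of $\ln\ell_x$ by $\ln M_1+\frac1k\ln(1/\delta)-4\xi L+o(L)$ for a parent. For a child, it gives the bound $\ln M_2+\ln2$. Chebyshev's inequality yields $Q_\omega(G_\omega)=1-o(1)$.

Draw $\omega$ uniformly from $\Omega$, and set $Z:=\Exp_\omega\big[\one_{G_\omega}\,dQ_\omega/dQ_0\big]$. Then $\Exp_{Q_0}Z=1-o(1)$. With $\omega'$ an independent copy of $\omega$,
\[
\Exp_{Q_0}Z^2
\le\Exp_{\omega,\omega'}\Exp_{Q_\omega}\Big[\one_{G_\omega}\prod_{x\in\omega'}\ell_x\Big]
=\Exp_{\omega,\omega'}\Exp_{Q_\omega}\Big[\one_{G_\omega}\prod_{x\in\omega\cap\omega'}\ell_x\Big].
\]
The equality holds because, given the sampled questions and the labels in $\omega$, the factors with $x\notin\omega$ are independent and have mean $1$.

Independently in each group, $\omega$ and $\omega'$ share the parent with probability $1/M_1$. They share the child with probability $1/(M_1M_2)$, and in that case they also share the parent. Therefore
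\[
\Exp_{Q_0}Z^2\le\big(1+\delta^{-1/k}p^{2\xi}+\delta^{-1/k}p^{\xi}\big)^k .
\]
It follows that $\delta\,\Exp_{Q_0}Z^2\le(\delta^{1/k}+2p^\xi)^k=\delta+o(1)$, and hence
\begin{equation}\label{eq:second}
\delta\,\Exp_{Q_0}(Z-1)^2=o(1).
\end{equation}

\para{Abstention.}
Let $\phi\in[0,1]$ be the probability, given the sample, that the algorithm returns a rule of positive efficiency. This is the same function for all members of $\mathfrak D$, since they share the question distribution. Under $\Ds_0$, every question has error probability at least $\ep'>\ep$. The PAC property thus gives $\Exp_{Q_0}\phi^2\le\Exp_{Q_0}\phi\le\delta$. By the Cauchy--Schwarz inequality and \eqref{eq:second},
\[
\Exp_\omega\Exp_{Q_\omega}\phi\le\Exp_{Q_0}[\phi Z]+o(1)
\le\delta+\sqrt{\delta\,\Exp_{Q_0}(Z-1)^2}+o(1)=\delta+o(1).
\]
Some $\omega$ does no better than this average, and passing from $Q_\omega$ to $\Ds_\omega$ costs $o(1)$. This proves the second property.

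For $\Hlin$, use the same distributions with the scores $(u+1)^{-r_l}$. Then $\Omega\subseteq\Hlin$ by \eqref{eq:embed}. \qed

\section{Proof of Lemma~\ref{lem:sound}}\label{app:sound}

We first show that sets of very small probability have uniformly small empirical mass.

\begin{lemma}\label{lem:small}
Fix $d'$ and $c_0,\theta,b>0$. There is $\rho\in(0,\theta]$ such that the following holds for all small $p$, all $q\ge p$, all $s$ with $sq\ge c_0L$, every distribution $P$, and every class of VC dimension at most $d'$. With probability at least $1-p^{b+1}$, every set $B$ in the class with $P(B)\le2\rho q$ has $P_s(B)\le\theta q$.
\end{lemma}

\begin{proof}
Let $r\ge3$ be an integer to be chosen, put $\rho:=\theta/(4r)$, and draw a second sample of size $rs$. Suppose that some $B$ violates the claim. By Markov's inequality, with conditional probability at least $1/2$, this $B$ contains at most $\theta sq$ points of the second sample. If it contains $J$ points of the combined sample, then at least $i:=\lceil\max(\theta sq,J/2)\rceil$ of them lie in the first sample.

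Condition on the combined sample and split it at random. For a fixed set of $J$ points, the last event has probability at most
\[
\binom Ji(r+1)^{-i}\le\Big(\frac4{r+1}\Big)^{i}\le\Big(\frac4{r+1}\Big)^{\theta sq}.
\]
By Sauer's lemma, the failure probability is at most $2((r+1)s+1)^{d'}(4/(r+1))^{\theta sq}$. Moreover,
\begin{equation}\label{eq:logs}
\ln s\le\ln(sq)+L\le(1+1/c_0)\,sq .
\end{equation}
Choose $r$ with $\theta\ln\frac{r+1}4\ge d'(1+1/c_0)+(b+2)/c_0$. The failure probability is then $O(p^{b+2})$.
\end{proof}

\para{Setup.}
By \eqref{eq:nstar}, \eqref{eq:sigma} and the assumption on $n$,
\begin{equation}\label{eq:budget}
\frac{\kappa\ln(\eta/p)+\ln(1/\delta)}{n}+\frac{\kappa\ln(1/\eta)}{n+N}\le(I-4\sigma)p .
\end{equation}
Since $\ln(\eta/p)\ge(1-a)L$, this implies $np=\Omega(L)$. Let $n':=n-n_0$ and $m':=n'+N$ be the sample sizes of $P_E$ and $P_A$. Then $n'=(1-o(1))n$ and $m'=(1-o(1))(n+N)$, and $n'p\ge c_0L$ for a constant $c_0>0$.

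Suppose that a threshold has pseudo-label error $\eta'>8\eta$ but empirical error at most $2\eta$ in Step 1. The difference is at least $\frac34\eta'>2\sqrt\eta\sqrt{\eta'}$. By \eqref{eq:vc} with $d=1$, such a threshold exists with probability at most $4(2n_0+1)\exp(-n_0\eta)$. This is at most $p^{b+1}$, because $n_0\eta\ge p^{a-1}$. We may therefore condition on Step 1 and assume that the measure
\[
\nu(B):=\Prob\{x\in B,\ \hat e\ne e\}
\]
has total mass at most $8\eta$. Note that $\nu(B)\le\Ds(B)$. Define
\[
\Lambda(B):=\Exp\big[\one_B(\exp\lambda(e)-1)\big],\qquad
\hat\Lambda(B):=\Exp\big[\one_B(\exp\lambda(\hat e)-1)\big].
\]
A direct computation gives
\begin{equation}\label{eq:Lambda}
\Lambda(h)=\Ds(h)\,\frac{(\ep-R(h))(\ep-\ep_1)}{\ep(1-\ep)}\le\frac{\Ds(h)}{1-\ep}.
\end{equation}
It thus suffices to show that every $h$ passing at scale $q$ has $\Lambda(h)\ge\sigma q$. Put
\[
\beta:=\max\{\lambda(1)-\lambda(0),\ \exp\lambda(1)-\exp\lambda(0)\},\qquad\theta:=\frac{\sigma}{8\beta},
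\]
so that $|\lambda|\le\beta$ and $|\exp\lambda-1|\le\beta$. Fix a scale $q$.

\para{Localization.}
Let $K\ge8$. By \eqref{eq:vc}, the probability that some $h$ has $P_E[\one_h]\le4q$ and $\Ds(h)>Kq$ is at most $4(2n'+1)^d\exp(-Kn'q/16)$. By \eqref{eq:logs}, this is at most $p^{b+1}$ for a large constant $K$. Outside this event, every passing $h$ belongs to $\Hs_q:=\{h\in\Hs:\Ds(h)\le Kq\}$.

Let $\mathcal B$ be the class of Boolean combinations of three members of $\Hs$. Its VC dimension is bounded in terms of $d$. Apply Lemma~\ref{lem:small} to $\mathcal B$ under both $P_E$ and $P_A$, and to the sets $\{x\in B,\ \hat e\ne e\}$ with $B\in\mathcal B$ under $P_E$. We obtain a constant $\rho\le\theta$ such that, with probability at least $1-3p^{b+1}$,
\begin{equation}\label{eq:small}
\text{each of these sets with probability at most $2\rho q$ has empirical mass at most $\theta q$.}
\end{equation}

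\para{Cores and Shells.}
We use Lemma~\ref{lem:packing} to choose three kinds of $\rho q$-covers of $\Hs_q$, each a maximal separated subfamily:
\begin{itemize}
\item a cover $\mathcal F$ under $\Ds$, of size $O(p^{-\kappa})$;
\item a cover $\mathcal G$ under $\nu$, of size $O((\eta/p)^\kappa)$;
\item for each $g\in\mathcal G$, a cover $\mathcal G_g$ under the restriction of $\Ds$ to $g$. It has size $O(1)$, since that measure has total mass at most $Kq$.
\end{itemize}
Let $\mathcal C:=\{g\cap g':g\in\mathcal G,\ g'\in\mathcal G_g\}$. For a constant $C_*$, we have $|\mathcal C|\le C_*(\eta/p)^\kappa$ and $|\mathcal F|\le C_*p^{-\kappa}$. For each $F\in\mathcal F$, we can fix $g_F\in\mathcal G$ and $C_F\in\mathcal C$ such that
\begin{equation}\label{eq:core}
C_F\subseteq g_F,\qquad\nu(F\setminus g_F)\le\rho q,\qquad\Ds\big((F\cap g_F)\triangle C_F\big)\le\rho q .
\end{equation}
Put $S_F:=F\setminus g_F$, which is disjoint from $C_F$. None of these sets depends on the examples in $P_E$ or $P_A$.

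\para{Two Union Bounds.}
For disjoint sets $C$ and $S$, define
\[
X(C):=P_E[\one_C\lambda(e)]-\Lambda(C),\qquad Y(S):=P_A[\one_S\lambda(\hat e)]-\hat\Lambda(S).
\]
By disjointness, one labeled example satisfies
\[
\Exp\exp\big(\one_C\lambda(e)+\one_S\lambda(\hat e)\big)=1+\Lambda(C)+\hat\Lambda(S)\le\exp\big(\Lambda(C)+\hat\Lambda(S)\big).
\]
The same bound with $C=\emptyset$ applies to an unlabeled example. By independence,
\[
\Exp\exp\big(n'X(C)\big)\le1,\qquad\Exp\exp\big(n'X(C)+m'Y(S)\big)\le1 .
\]
Let $H:=\ln\big(C_*(\eta/p)^\kappa L^2/\delta\big)$. Apply Markov's inequality, with a union bound over $\mathcal C$ for the first quantity and over $\mathcal F$ for the second. With probability at least $1-2\delta/L^2$, all $F\in\mathcal F$ satisfy
\begin{equation}\label{eq:two}
n'X(C_F)\le H,\qquad n'X(C_F)+m'Y(S_F)\le H+\kappa\ln(1/\eta).
\end{equation}
Multiply the first inequality by $1/n'-1/m'\ge0$ and the second by $1/m'$, and add. Using \eqref{eq:budget} and $\ln(C_*L^2)/n'=o(p)$, we get
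\begin{equation}\label{eq:sum}
X(C_F)+Y(S_F)\le\frac H{n'}+\frac{\kappa\ln(1/\eta)}{m'}\le(I-3\sigma)q .
\end{equation}

\para{Passing Candidates.}
Let $h\in\Hs_q$ pass at scale $q$. Choose $F\in\mathcal F$ with $\Ds(h\triangle F)\le\rho q$, and let $g:=g_F$. By \eqref{eq:core} and $\nu\le\Ds$,
\begin{equation}\label{eq:approx}
\Ds\big((h\cap g)\triangle C_F\big)\le2\rho q,\qquad
\Ds\big((h\setminus g)\triangle S_F\big)\le\rho q,\qquad
\nu(h\setminus g)\le2\rho q .
\end{equation}
All three sets belong to $\mathcal B$. Applying \eqref{eq:small} to the three terms of \eqref{eq:T} gives
\[
T(h,g)\le X(C_F)+Y(S_F)+\Lambda(C_F)+\hat\Lambda(S_F)+3\beta\theta q .
\]
Also by \eqref{eq:approx},
\[
\Lambda(C_F)+\hat\Lambda(S_F)\le\Lambda(h\cap g)+\hat\Lambda(h\setminus g)+3\beta\rho q\le\Lambda(h)+5\beta\rho q .
\]
Combining these bounds with \eqref{eq:sum} and $\rho\le\theta$, we obtain
\[
(I-\sigma)q\le T(h,g)\le(I-3\sigma)q+\Lambda(h)+\sigma q .
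\]
Hence $\Lambda(h)\ge\sigma q$, as required.

There are $O(L)$ scales, so the total failure probability is $O(Lp^{b+1}+\delta/L)=o(\delta)$. \qed

\section{Proof of Lemma~\ref{lem:complete}}\label{app:complete}

Fix a threshold with pseudo-label error at most $\eta$. By Chebyshev's inequality, its empirical error in Step 1 exceeds $2\eta$ with probability at most $1/(n_0\eta)=o(1)$. Thus Step 1 continues with probability $1-o(1)$. Condition on the threshold that it selects.

For every pair $(e,\hat e)$,
\[
\lambda(\hat e)+\big(\lambda(1)-\lambda(0)\big)\one(e=1,\hat e=0)\ge\lambda(e).
\]
Since $R(h^\star)\le\ep_1$ and $\lambda(0)<\lambda(1)$, every $g\in\Hs$ satisfies
\[
\Exp\,T(h^\star,g)\ge\Exp[\one_{h^\star}\lambda(e)]\ge\Ds(h^\star)\big(\ep_1\lambda(0)+(1-\ep_1)\lambda(1)\big)=\Ds(h^\star)I\ge qI .
\]

It remains to show concentration uniformly in $g$. We have $m'q\ge n'q\to\infty$, so both empirical masses of $h^\star$ are $(1+o(1))\Ds(h^\star)$ in probability. In particular, $P_E[\one_{h^\star}]\le4q$ with probability $1-o(1)$.

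Given which examples fall in $h^\star$, these examples are i.i.d.\ from $\Ds$ conditioned on $x\in h^\star$, and their number tends to infinity in probability. Apply the distribution-free VC law of large numbers to them, for the sets $g$ and their complements intersected with each fixed value of $(e,\hat e)$. This gives
\[
\sup_{g\in\Hs}\big|T(h^\star,g)-\Exp\,T(h^\star,g)\big|\le\sigma q
\]
with probability $1-o(1)$, uniformly in $\Ds$ and $h^\star$. Hence $h^\star$ passes at scale $q$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The algorithm returns either $\emptyset$ or a passing rule, so Lemma~\ref{lem:sound} gives the PAC property. For feasible $\Ds$, the events of Lemmas~\ref{lem:sound} and~\ref{lem:complete} hold together with probability $1-o(1)$, because the former fails with probability $o(\delta)$. The output then passes at a scale $q>\Ds(h^\star)/2$, and Lemma~\ref{lem:sound} gives both claimed bounds. \qed

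\section{Proof of Proposition~\ref{prop:interval}}\label{app:interval}

Intervals are $1$-shallow, and the assumption again gives $np=\Omega(L)$. Apart from this fact, the preceding proofs use \eqref{eq:budget} only to derive $X(C_F)+Y(S_F)\le(I-3\sigma)q$ in \eqref{eq:sum}. We obtain that bound from a different choice of cores.

Call $F\in\mathcal F$ \emph{heavy} if $\nu(F)>\rho q$. Set $g_F=C_F=F$ if $F$ is heavy, and $g_F=C_F=\emptyset$ otherwise. Then \eqref{eq:core} holds.

At most $8\eta/(\rho q)$ heavy intervals are pairwise disjoint. Hence some set of at most that many score values meets every heavy interval. The members of $\mathcal F$ that contain one such value are covered by two of them, so they lie in a set of probability at most $2Kq$. They are $\rho q$-separated, so Lemma~\ref{lem:packing}, applied to $\Ds$ restricted to that set, shows that there are $O(1)$ of them. The number of distinct cores is therefore $O(\eta/p)$, and \eqref{eq:two} holds with $\kappa=1$.

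If $F$ is heavy, then $S_F=\emptyset$ and $Y(S_F)=0$. Otherwise, $X(C_F)=0$. In both cases, \eqref{eq:two}, the assumption and \eqref{eq:sigma} give
\[
X(C_F)+Y(S_F)\le\max\left\{\frac H{n'},\ \frac{H+\ln(1/\eta)}{m'}\right\}\le(I-3\sigma)q
\]
for small $p$. The rest of the proof is unchanged. \qed

\end{document}
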